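# Discrete-time averaging with drifting clocks and the complexity of deterministic zeroth-order Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that seek a Nash equilibrium from measurements of their own costs, while their sampling periods vary arbitrarily in $[1,\rho]$. First, we show that for every $\rho>1$, sinusoids and all other dithers of bounded crest factor need an averaging window exponential in $N$. Second, we construct Cantor-type dithers whose window is polynomial. Its exponent tends to $2$ as $\rho\to1$ and grows as $\ln\rho/\ln\ln\rho$ as $\rho\to\infty$, and we prove that both asymptotics are optimal. Third, we use these dithers to obtain global, exact convergence in constrained strongly monotone games for all admissible clocks. Lastly, we extend the lower bound to every deterministic algorithm, adaptive or not. As a result, the deterministic complexity of asynchronous zeroth-order Nash equilibrium seeking is $N^{\Theta(\ln\rho/\ln\ln\rho)}$.

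## 1 Introduction

In multi-agent extremum seeking, each agent perturbs its action with a dither and correlates its measured cost with a demodulation signal. The cost also responds to the dithers of the other agents, and averaging is meant to remove this cross-talk. Whether it does so depends on the clocks, because each agent sees the other dithers through an unknown change of time. We ask whether deterministic agents can separate their signals when their clocks drift, and how long they need to do so.

*Literature review:* Discrete-time averaging [2] underlies the analysis of sampled extremum seeking for optimization [3] and for games [4]. Krilašević and Grammatico [1] prove a multi-timescale averaging theorem and apply it to agents that sample asynchronously. They obtain semi-global practical convergence in unconstrained strongly monotone games. Their sampling periods must be constant and commensurate, and their dither frequencies must satisfy a non-resonance condition that involves these periods. Time-varying delays are treated in [5], but they are bounded, whereas the offset between drifting clocks is not. Under partial asynchronism [6], the authors of [7] use random dithers to prove convergence in expectation for quasidominant games.

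Signal separation is also a classical topic in communications. The Welch bound [8], protocol sequences [9], [10] and cyclically permutable codes [11] address unknown but constant offsets. Closer to our setting, the bounds on deletion codes in [12], [13] classify binary words by their oscillations at many scales and align two words of the same class. We adopt this general strategy. We are not aware of earlier optimal bounds for dithers under clock drift, or of a lower bound of the kind given below for deterministic learning in games.

*Contribution:* We allow arbitrary sampling intervals in $[1,\rho]$.

- We show that the uniform averaging hypothesis of [1], with the pseudogradient as the average, fails for every fixed family of dithers as soon as $\rho>1$. Retuning sinusoids has a cost exponential in $N$ (Theorem 1).
- We construct dithers with a polynomial averaging window, and we determine the optimal exponent, with its leading constant, for small and for large drift (Theorems 2 and 3).
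- We give a deterministic algorithm that converges globally to the exact equilibrium. It handles local constraints and needs no commensurability or non-resonance condition (Theorem 4).
- We prove that every deterministic algorithm needs time $N^{\Omega(\ln\rho/\ln\ln\rho)}$, which matches our algorithm up to a constant factor in the exponent (Theorem 5).

The proofs borrow the regularization of trees from Bourgain [14], the use of Lipschitz truncation in a duality argument from work on random matchings [15], Maurey's sampling argument [16], and the balancing effect of harmonic step sizes on local clocks from Borkar [17].

*Notation:* We write $\mathbb N=\{0,1,\dots\}$ and $\mathcal I=\{1,\dots,N\}$. Collective vectors are in bold, $\boldsymbol e_i$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean or $L^2$ norm. Throughout, $\rho>1$ and $\delta:=\min\{\rho-1,1\}$. The positive constants $C_\rho,c_\rho$ depend only on $\rho$ and may change between occurrences. Auxiliary symbols are local to each appendix.

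## 2 Discrete-time averaging with drifting clocks

Each agent $i\in\mathcal I$ has a local time $\theta_i$.

**Assumption 1.** Each $\theta_i:\mathbb R\to\mathbb R$ is Lipschitz continuous, and $1/\rho\le\dot\theta_i\le1$ almost everywhere. □

Agent $i$ holds its $k$-th action $y_i(k)$ while $\lfloor\theta_i\rfloor=k$, so the played profile is

$$\boldsymbol y(t)=\operatorname{col}\big(y_i(\lfloor\theta_i(t)\rfloor)\big)_{i\in\mathcal I}.$$

Its $k$-th reading is the cost $J_i(\boldsymbol y(t))$ at the instant when $\theta_i(t)=k$. The timers in [1] correspond to constant rates with rational ratios.

We call $\psi:\mathbb R\to\mathbb R$ a *$\rho$-warp* if all its difference quotients lie in $[1/\rho,\rho]$. Each $\psi_{ij}:=\theta_j\circ\theta_i^{-1}$ is a $\rho$-warp. Conversely, every $\rho$-warp $\psi$ arises from two admissible clocks: let $\theta_i^{-1}$ have derivative $\max\{1,\psi'\}$, and set $\theta_j=\psi\circ\theta_i$.

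In this section, actions are scalar. A *dither family* consists of probing sequences $p_i:\mathbb Z\to[-1,1]$ and bounded demodulation sequences $d_i:\mathbb Z\to\mathbb R$. Agent $i$ plays $x_i+ap_i(k)$ and multiplies its reading by $d_i(k)/a$. For a frozen state $\boldsymbol x$ and an affine cost, the result is

$$d_i(k)\Big[\tfrac1aJ_i(\boldsymbol x)+p_i(k)\nabla_{x_i}J_i+\sum_{j\ne i}p_j(\lfloor\psi_{ij}(k)\rfloor)\nabla_{x_j}J_i\Big].\tag{1}$$

To obtain pseudogradient dynamics from [1, Assum. 1], the time averages of (1) must approach $\nabla_{x_i}J_i$ uniformly over the boundary layer solutions. The following definition measures how long this takes. We only bound the gain of the useful term, since a positive gain does not move the equilibrium.

**Definition 1.** A dither family is *$(\rho,\varepsilon,W)$-separated*, with $W$ a positive integer, if for all $i\neq j$, all $\rho$-warps $\psi$ and all intervals $I\subset\mathbb Z$ with $|I|\ge W$,

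$$\Big|\sum_{k\in I}d_i(k)\Big|\le\varepsilon|I|,\qquad \tfrac12|I|\le\sum_{k\in I}d_i(k)p_i(k)\le2|I|,\tag{2}$$

$$\Big|\sum_{k\in I}d_i(k)\,p_j(\lfloor\psi(k)\rfloor)\Big|\le\varepsilon|I|.\tag{3}$$

Let $A_i:=\sup|p_i|$, and define the *crest factor* $\chi:=\max_iA_i\sup|d_i|$. Sinusoids $p_i=A_i\sin(\omega_ik)$, $d_i=2A_i^{-1}\sin(\omega_ik)$ have $\chi\le2$ for all amplitudes and frequencies. The same bound holds for chirps, square waves and pseudo-random sign sequences with their usual demodulators.

**Theorem 1.** There is an absolute constant $c>0$ such that every $(\rho,\varepsilon,W)$-separated family with $N\ge2$ satisfies

$$6\varepsilon W\ \ge\ \frac{\max_iA_i}{\min_iA_i}\ \ge\ \Big(\frac{c\,\delta}{\chi^3\varepsilon}\Big)^{N-1}.$$

**Proof.** See Appendix A. ∎

In particular, no fixed family achieves arbitrarily small $\varepsilon$, however long the window is. With a bounded crest factor and small $\varepsilon$, both the window and the range of amplitudes are exponential in $N$.

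The remedy is to probe with sparse pulses of equal height. Given a period $P$, we call $\{rP,\dots,(r+1)P-1\}$ the $r$-th *round*.

**Theorem 2.** There is a finite exponent $e_+(\rho)$, with

$$\lim_{\rho\downarrow1}e_+(\rho)=2,\qquad e_+(\rho)\sim\frac{\ln\rho}{\ln\ln\rho}\quad(\rho\to\infty),$$

for which the following holds. For every $n\ge2$, there are an even integer $P\le C_\rho n^{e_+(\rho)}$, an integer $M\ge n$, and $P$-periodic sets $S_1,\dots,S_n$ of odd integers, each with $M$ elements per round, such that:

(i) For all $i\ne j$, every $\rho$-warp $\psi$ and every round, at most $M/n$ of the elements $k\in S_i$ in that round satisfy $\lfloor\psi(k)\rfloor\in S_j$ or $\lfloor\psi(k-1)\rfloor\in S_j$.

(ii) The family $p_i=\mathbf 1_{S_i}$, $d_i(k)=\frac PM\big(p_i(k)-p_i(k+1)\big)$ is $(\rho,3/n,P)$-separated.

**Proof.** See Appendix B. ∎

The sets are finite Cantor sets whose branching patterns spell the words of an error-correcting code. We next show that arbitrary real-valued dithers cannot improve either asymptotic. Let $e_-(\rho):=2$ for $\rho<4$, and

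$$e_-(\rho):=\max\Big\{2,\frac{q_\rho}{\log_2(4q_\rho)}\Big\},\qquad q_\rho:=\lfloor\log_2\rho\rfloor-1,\qquad\text{for }\rho\ge4.$$

**Theorem 3.** Every $(\rho,\varepsilon,W)$-separated family satisfies

$$\min\{N,1/\varepsilon\}\le C_\rho\,W^{1/e_-(\rho)}\ln^3(2W).$$

**Proof.** See Appendix C. ∎

Since (1) has $N-1$ cross-talk terms, the natural accuracy is $\varepsilon=1/N$. Theorem 2 with $n=3N$ and Theorem 3 give the following.

**Corollary 1.** Let $W_\rho(N)$ be the least $W$ for which $N$ agents have a $(\rho,1/N,W)$-separated family. As $N\to\infty$,

$$N^{e_-(\rho)-o(1)}\le W_\rho(N)\le C_\rho N^{e_+(\rho)}.$$

Both exponents tend to $2$ as $\rho\downarrow1$, and both are asymptotic to $\ln\rho/\ln\ln\rho$ as $\rho\to\infty$. □

## 3 Applications of the averaging results

We first use Theorem 2 to design an algorithm. We then use the proof of Theorem 3 to bound the performance of all deterministic algorithms.

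### 3.1 Asynchronous zeroth-order forward-backward algorithm

Agent $i$ minimizes $J_i(x_i,\boldsymbol x_{-i})$ over $x_i\in\Omega_i\subseteq\mathbb R^{m_i}$. Let $m:=\sum_im_i$, and let $F:=\operatorname{col}(\nabla_{x_i}J_i)_{i\in\mathcal I}$ be the pseudogradient. As in [1], the costs are defined on $\mathbb R^m$, so a probe may leave $\Omega_i$.

**Assumption 2.** Each $\Omega_i$ is nonempty, closed and convex, and each $J_i$ is continuously differentiable in $x_i$. The mapping $F$ is $\mu$-strongly monotone and $L$-Lipschitz continuous on $\mathbb R^m$. □

The game then has a unique Nash equilibrium $\boldsymbol x^*$. Take the sets of Theorem 2 with $n=\lceil4m(\rho+1)\rceil$, and assign a different set $S_c$ to each of the $m$ scalar coordinates. Define

$$\tau:=\frac\mu{L^2},\qquad\kappa:=\frac{\mu^2}{2L^2},\qquad\gamma:=\frac\kappa{700\rho^2},\qquad\gamma_r:=\frac\gamma{r+4m}.$$

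Agent $i$ plays $x_i^0\in\Omega_i$ while $\theta_i<0$. In its own round $r\ge0$, it proceeds as follows.

1. At sample $k$, it plays $x_i^r$ with $\gamma_r$ added to each of its coordinates $c$ for which $k\in S_c$. It records the reading $h_i(k)$.
2. It forms $g_i^r\in\mathbb R^{m_i}$. Component $c$ is a median of the $M$ quotients $\big(h_i(k)-h_i(k-1)\big)/\gamma_r$, where $k\in S_c$ ranges over the round.
3. At the end of the round, it sets

$$x_i^{r+1}=(1-\gamma_r)x_i^r+\gamma_r\operatorname{proj}_{\Omega_i}(x_i^r-\tau g_i^r).\tag{4}$$

The assignment of sets replaces the usual assignment of frequencies. The agents exchange no information.

**Theorem 4.** Let Assumptions 1 and 2 hold, with $\theta_i(0)\in[-P,0]$ for all $i$. Then, for all $t\ge0$,

$$\|\boldsymbol y(t)-\boldsymbol x^*\|\le9\max\{1,\|\boldsymbol x^0-\boldsymbol x^*\|\}\Big(1+\frac t{4\rho mP}\Big)^{-\kappa\gamma/2}.$$

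**Proof.** See Appendix D. ∎

### 3.2 Lower bound for all deterministic algorithms

Let now $\Omega_i=\mathbb R$. A *deterministic algorithm* specifies each action $y_i(k)$, $k\in\mathbb N$, as an arbitrary function of the earlier readings of agent $i$. These functions may depend on $i,k,N,\rho,\mu$ and $L$, and there is no restriction on memory or computation. We also grant the agents a simultaneous start, $\theta_i(0)=0$.

**Theorem 5.** For every $\rho>1$ there is $N_0$ such that the following holds for all $N\ge N_0$ and every deterministic algorithm. There are admissible clocks that start at zero, an agent $i$, and two games with polynomial costs and pseudogradients $F(\boldsymbol x)=\boldsymbol x\pm\boldsymbol e_i$, such that the played profiles in the two games coincide for all

$$0\le t\le N^{e_-(\sqrt\rho)/9}.$$

If the algorithm plays in $[-1,1]$ and the readings may carry errors of size at most $N^{-1/4}$, then the same holds, for a suitable choice of errors, with quadratic costs whose coefficients lie in $[-1,1]$.

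**Proof.** See Appendix E. ∎

Fix $0<\mu\le1\le L$, and consider the games with $N$ scalar unconstrained agents that satisfy Assumption 2 and $\|\boldsymbol x^*\|\le1$. Let $t^*(N,\rho)$ be the infimum of the times after which some deterministic algorithm guarantees $\|\boldsymbol y(t)-\boldsymbol x^*\|\le1/2$, with exact readings, for all these games and all admissible clocks that start at zero.

**Corollary 2.** There is $C=C(\rho,\mu,L)$ such that, for $N\ge N_0$,

$$N^{e_-(\sqrt\rho)/9}\le t^*(N,\rho)\le C\,N^{e_+(\rho)+1}.$$

Both exponents are $\Theta(\ln\rho/\ln\ln\rho)$ as $\rho\to\infty$.

**Proof.** The two equilibria in Theorem 5 are at distance $2$, which gives the lower bound. The upper bound is Theorem 4 with $\boldsymbol x^0=\boldsymbol 0$. ∎

Thus polynomial time is achievable for each drift bound, but no single degree works for all drift bounds.

Determinism is essential to the argument. If each agent pulses independently with probability $1/(8N)$ at each sample, then for any fixed clocks, two consecutive readings contain a foreign pulse with probability less than $1/4$, whatever $\rho$ is.

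## 4 Illustrative example

Consider two agents with $J_1=\frac12x_1^2+x_2$ and $J_2=\frac12x_2^2+x_1$, so that $\boldsymbol x^*=\boldsymbol 0$.

Let first $p_i(k)=\sin(\omega_ik)$ and $d_i=2p_i$, with $\omega_1,\omega_2,\pi$ rationally independent. With equal clock rates, the averaged estimate of agent 1 is $x_1$, as desired.

Now take a piecewise linear warp with $\psi(k)=k\pm\delta/4$. It is a $\rho$-warp for every choice of signs, and the sign at $k$ decides whether agent 1 sees $p_2(k)$ or $p_2(k-1)$. Choose it to maximize the product with $d_1(k)$. By the identity $2\max\{u,v\}=u+v+|u-v|$ and equidistribution, the averaged estimate becomes

$$x_1+\frac8{\pi^2}\Big|\sin\frac{\omega_2}2\Big|.$$

The bias depends neither on the dither amplitude nor on the size of the drift.

Let instead agent 1 emit $M$ pulses in one short burst per round, and let agent 2 emit $M$ widely spaced pulses. In the notation of Appendix B, we take $Z_1=\{0,\dots,M-1\}$ and $Z_2=\lceil2\rho+2\rceil MZ_1$. No warp stretches the burst over two pulses of agent 2, so at most $\rho+2$ pulses collide in a round. At most $\rho+1$ further quotients are affected by updates of agent 2. Hence, for $M>4\rho+6$, the median in round $r$ equals $x_1^r+\gamma_r/2$ exactly, for all admissible clocks.

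## 5 Conclusion

Deterministic agents with drifting clocks can learn the equilibrium of a strongly monotone game from cost measurements in time polynomial in their number. The optimal degree is of order $\ln\rho/\ln\ln\rho$, and Cantor-type dithers attain it. We have not determined the optimal window exponent at each fixed $\rho$, nor the leading constant of the exponent in Corollary 2. The decay exponent in Theorem 4 is small, and we make no claim that its dependence on $\rho$ and $L/\mu$ is optimal.

## A Proof of Theorem 1

*Sketch of the proof:* We sweep the plane with graphs of warps. This turns (3) into a bound against derivatives of Lipschitz functions. A suitable test function then shows that, of any two agents, the one with the faster dither must have the much smaller amplitude.

**Lemma 1.** Let $g(t,\theta)$ be $(\delta/3)$-Lipschitz in each variable, and let $\phi$ be a $\rho$-warp. Suppose that finitely many closed intervals cover $\mathbb R$, and that on each of them either $\phi$ has slope one or $g(t,\cdot)\equiv0$. Then, for each $z\in\mathbb R$, the equation

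$$\psi_z(t)+g(t,\psi_z(t))=\phi(t)+z$$

defines a $\rho$-warp $\psi_z$. For every locally bounded Borel function $v$,

$$\int_{z_1}^{z_2}v(\psi_z(t))\,dz=\int_{\psi_{z_1}(t)}^{\psi_{z_2}(t)}v(\theta)\big(1+\partial_\theta g(t,\theta)\big)\,d\theta.\tag{5}$$

**Proof.** The map $\theta\mapsto\theta+g(t,\theta)$ is an increasing bi-Lipschitz bijection. Hence $\psi_z$ is well defined, and (5) is a change of variables. Where $g(t,\cdot)\equiv0$, we have $\psi_z=\phi+z$. Where $\phi$ has slope one, increments with $\Delta t>0$ satisfy $|\Delta\psi_z-\Delta t|\le\frac\delta3(|\Delta\psi_z|+\Delta t)$. So $\Delta\psi_z/\Delta t$ lies between $\frac{3-\delta}{3+\delta}$ and $\frac{3+\delta}{3-\delta}$, and the latter is at most $1+\delta\le\rho$. ∎

We also use the standard Lipschitz truncation, obtained by extending a function from a sublevel set of the maximal function of its gradient; see [18, Sec. 6.6.3].

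**Lemma 2.** There is an absolute constant $C_0$ such that, for all $g\in H^1(\mathbb R^2)$ and $\lambda>0$, some $\lambda$-Lipschitz function $\tilde g$ agrees with $g$ outside a set of measure at most $C_0\lambda^{-2}\|\nabla g\|^2$. The gradients agree almost everywhere outside that set. □

*Short intervals.* An interval of length at most $W$ is the difference of two intervals whose lengths are $W$ and between $W$ and $2W$. The sum in (3) over such an interval is therefore at most $3\varepsilon W$ in absolute value.

Taking one-point intervals and translations as warps gives $A_j\sup|d_i|\le3\varepsilon W$ for $i\ne j$. By (2), $A_i\sup|d_i|\ge1/2$. This proves the first inequality of the theorem.

*Lipschitz test functions.* Let $u_i(t)=d_i(\lfloor t\rfloor)$ and $v_i(t)=p_i(\lfloor t\rfloor)$ on $[0,W)$, both extended by zero. For $i\neq j$ and any $\rho$-warp $\psi$,

$$\Big|\int u_i(t)v_j(\psi(t))\,dt\Big|\le\int_0^1\Big|\sum_{k=0}^{W-1}d_i(k)v_j(\psi(k+s))\Big|\,ds\le3\varepsilon W.$$

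Indeed, $\psi(\cdot+s)$ is a warp, and the indices with $\psi(k+s)\in[0,W)$ form an interval.

Put $f(t,\theta)=u_i(t)v_j(\theta)$. Apply Lemma 1 with $\phi(t)=t$ and any $(\delta/3)$-Lipschitz $g$. The graph of $\psi_z$ meets $[0,W]^2$ only for $z$ in an interval of length at most $3W$. By (5), $|\iint f(1+\partial_\theta g)|\le9\varepsilon W^2$. Comparing $g$ with $-g$ and rescaling, we obtain

$$\Big|\iint f\,\partial_\theta\tilde g\Big|\le27\lambda\varepsilon W^2/\delta\quad\text{for every $\lambda$-Lipschitz }\tilde g.\tag{6}$$

*Choice of the test function.* By (2) and Plancherel's theorem, $\int|\hat u_i\hat v_i|\ge W/2$. Choose $\omega_i>0$ so that $\{|\xi|\le\omega_i\}$ carries exactly half of this integral.

Take $i\ne j$ with $\omega_i\le\omega_j$. Set $\Gamma=\{(\xi,\eta):|\xi|\le\omega_i,\ |\eta|\ge\omega_j\}$ and $h=\|\mathbf 1_\Gamma\hat f\|$. The Cauchy–Schwarz inequality gives

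$$h\ge\frac{W}{4\|v_i\|}\cdot\frac{W}{4\|u_j\|}\ge\frac{WA_j}{16\chi A_i}.\tag{7}$$

Define $g$ by $\hat g=\mathbf 1_\Gamma\hat f/(2\pi\mathrm i\eta)$. It is real and belongs to $H^1(\mathbb R^2)$. Moreover, $\iint f\partial_\theta g=h^2$, and $\|\nabla g\|^2\le2h^2$ because $|\xi|\le|\eta|$ on $\Gamma$.

Let $\tilde g$ be given by Lemma 2, with exceptional set $Z$. For an absolute constant $C_1$,

$$\iint|\partial_\theta g-\partial_\theta\tilde g|\le\sqrt2\,h|Z|^{1/2}+\lambda|Z|\le C_1h^2/\lambda.$$

Since $|f|\le\Phi:=\chi A_j/A_i$, inequality (6) yields

$$h^2\le27\lambda\varepsilon W^2/\delta+C_1\Phi h^2/\lambda.$$

With $\lambda=2C_1\Phi$, we get $h^2\le108C_1\Phi\varepsilon W^2/\delta$. Together with (7), this gives $A_i/A_j\ge c\delta/(\chi^3\varepsilon)$. Ordering the agents by $\omega_i$ and multiplying the $N-1$ consecutive inequalities completes the proof. ∎

## B Proof of Theorem 2

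For finite sets $Z,Z'\subset\mathbb Z$, call a subset of $Z\times Z'$ a *matching* if the difference $(x,x')$ of any two of its elements satisfies

$$xx'\ge0,\qquad|x'|\le\rho|x|+\tfrac12,\qquad|x|\le\rho|x'|+\tfrac12.\tag{8}$$

Let $\nu(Z,Z')$ be the largest size of a matching. Matchings are one-to-one, so $\nu(Z,Z')\le\min\{|Z|,|Z'|\}$.

Given $Q$ patterns $X_0,\dots,X_{Q-1}\subseteq\{0,\dots,b-1\}$, let $D=\lceil2\rho+2\rceil b$. To a word $w\in\{0,\dots,Q-1\}^K$ we associate

$$Z_w=\Big\{\sum_{h=0}^{K-1}D^hx_h:\ x_h\in X_{w_h}\Big\}\subseteq[0,D^K).$$

**Lemma 3.** We have $|Z_w|=\prod_h|X_{w_h}|$ and $\nu(Z_w,Z_{w'})\le\prod_h\nu(X_{w_h},X_{w'_h})$.

**Proof.** The first claim is the uniqueness of expansions in base $D$. For the second, we use induction on $K$. Let $h=K-1\ge1$. The digits below position $h$ contribute at most $R:=bD^{h-1}-1$, and $2(\rho+1)R+1\le D^h$.

Take two elements of a matching, and let $(x,x')$ be the difference of their leading digits. By (8),

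$$D^h|x'|\le\rho(D^h|x|+R)+\tfrac12+R\le D^h\big(\rho|x|+\tfrac12\big),$$

and the same holds with $x$ and $x'$ exchanged. A nonzero leading difference determines the sign of the full difference, so $xx'\ge0$. Thus the pairs of leading digits form a matching. For each such pair, the remaining digits form a matching of the shorter sets. ∎

We now construct $n$ sets $Z_1,\dots,Z_n$ of a common size $M$ such that

$$Z_i\subseteq[0,C_\rho n^{e_+(\rho)}),\qquad\nu(Z_i,Z_j)\le M/n\quad(i\ne j).\tag{9}$$

In both constructions the words are selected greedily, as in the Gilbert–Varshamov bound.

*Arbitrary drift.* Fix integers $r\ge1$ and $Q\ge5$. Take $X_s=\{0,\dots,2^{rs}-1\}$ and $b=2^{rQ}$. At least $Q^K/(KQ)$ words have the same digit sum, and their sets have a common size $M$. For two such words, Lemma 3 gives

$$\nu(Z_w,Z_{w'})\le\prod_h2^{r\min\{w_h,w'_h\}}=M\,2^{-r\|w-w'\|_1/2}.$$

For fixed $w$, the number of words $w'$ for which the right-hand side exceeds $M/n$ is at most

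$$\sum_{w'\in\mathbb Z^K}n^{2/r}2^{-\|w-w'\|_1}=n^{2/r}3^K.$$

Since $K\le2(4/3)^K$, the greedy choice yields $n$ words whenever $(Q/4)^K\ge2Qn^{1+2/r}$. The least such $K$ gives (9) with exponent

$$\Big(1+\frac2r\Big)\frac{\ln\big(\lceil2\rho+2\rceil2^{rQ}\big)}{\ln(Q/4)}.$$

This is finite for every $\rho$. For large $\rho$, take $r=\lceil\ln\ln\rho\rceil$ and $Q=\lceil\ln\rho/r^2\rceil$. The exponent is then asymptotic to $\ln\rho/\ln\ln\rho$.

*Small drift.* For $\rho$ close to $1$, let $q$ be the largest prime with $4(\rho-1)q^2<1$. Put $r=\lceil\ln q\rceil$ and $b=2q^2$, so that $D=10q^2$. We use graphs of polynomials, in the manner of [11]. For each of the $Q=q^{r-1}$ polynomials $f(x)=x^{r+1}+\sum_{l=1}^{r-1}s_lx^l$ over $\mathbb F_q$, let

$$X_f=\{2qx+(f(x)\bmod q):\ 0\le x<q\}.$$

Since $(\rho-1)b<1/2$, condition (8) forces $x=x'$ within patterns. A matching of $X_f$ and $X_{\tilde f}$ is therefore a translation. Its shift has a unique representation $2qu+v$ with $|u|,|v|<q$, and each matched point solves

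$$\tilde f(x+u)-f(x)\equiv v\pmod q.$$

If $u\ne0$, the left-hand side has degree $r$, with leading coefficient $(r+1)u$. If $u=0$ and $\tilde f\ne f$, it is nonconstant and of lower degree. Hence $\nu(X_f,X_{\tilde f})\le r$ for distinct patterns, while each pattern has $q$ points.

By Lemma 3, it suffices to find $n$ words at mutual Hamming distance at least $d=\lceil\ln n/\ln(q/r)\rceil$. Each word excludes at most $2^KQ^d$ words, so this is possible when $(Q/2)^K\ge nQ^d$. The least such $K$ gives (9) with exponent

$$\frac{\ln(10q^2)}{\ln(Q/2)}\Big(1+\frac{\ln Q}{\ln(q/r)}\Big),$$

which tends to $2$ as $\rho\downarrow1$. We define $e_+$ by this construction near $\rho=1$ and by the previous one elsewhere.

*Proof of (i).* Apply (9) with $\lceil(\rho+2)n\rceil$ in place of $n$, and keep $n$ of the sets. Since $\nu\ge1$, we have $M\ge n$. Let the sets lie in $[0,R)$, with $R$ an integer. Let $G$ be the least even integer with $G\ge4\rho(\rho+1)$, and put

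$$S_i=1+G(Z_i+R\mathbb Z),\qquad P=GR.$$

A colliding element $k\in S_i$ has a partner $k'\in S_j$, equal to $\lfloor\psi(k)\rfloor$ or $\lfloor\psi(k-1)\rfloor$, with $|\psi(k)-k'|\le\rho+1$. The partners of one round lie in at most $\rho+2$ rounds.

Consider two collisions whose partners lie in the same round, with difference $(Gx,Gx')$. Then $Gx'$ is within $2(\rho+1)$ of an increment of $\psi$ over a step $Gx$. By the choice of $G$, this implies (8). So there are at most $(\rho+2)\nu(Z_i,Z_j)\le M/n$ collisions.

*Proof of (ii).* Let $|I|\ge P$. The sum of $d_i$ telescopes, so its absolute value is at most $P/M\le|I|/n$. The sequence $d_ip_i=\frac PM\mathbf 1_{S_i}$ is nonnegative and $P$-periodic with mean one, which gives the gain bounds in (2).

Each colliding pulse contributes at most $P/M$ to (3) in absolute value, and the other pulses contribute zero. The relevant pulses lie in at most $3|I|/P$ rounds. The total is at most $3|I|/n$. ∎

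## C Proof of Theorem 3

*Sketch of the proof:* We localize the gain of each agent at one scale and on a regular tree. There are few types of trees, so two agents share a type and a warp aligns their trees. Local variations of this warp then rule out cancellation.

We prove a stronger statement, which is used again in Appendix E. Call a warp *anchored* if $\psi(0)=0$.

**Lemma 4.** For $C_\rho$ large enough, the following holds. Let $H\ge1$ be an integer, $W=2^H$, and $N\ge T:=C_\rho H^3W^{1/e_-(\rho)}$. Let $p_i:\mathbb N\to\mathbb R$ and $u_i\in\mathbb R^W$ satisfy $\langle u_i,p_i\rangle:=\sum_{t=0}^{W-1}u_i(t)p_i(t)\ge1$ for all $i\in\mathcal I$. Then

$$E:=\max_{i\ne j}\ \max_{\psi\text{ anchored $\rho$-warp}}\Big|\sum_{t=0}^{W-1}u_i(t)p_j(\lfloor\psi(t)\rfloor)\Big|\ge\frac1T.$$

To deduce Theorem 3, take the least $H\ge1$ for which $2^H$ is at least the given window, and set $u_i=2^{1-H}d_i$. Then $\langle u_i,p_i\rangle\ge1$ and $E\le2\varepsilon$. Hence $N<T$ or $1/\varepsilon\le2T$.

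To prove Lemma 4, let $\bar p^{\,i}_{l,k}$ be the mean of $p_i$ over the integers in $[k2^l,(k+1)2^l)$, and define

$$\Lambda_{l,k}(t)=\max\{0,1-|2^{-l}t-k|\},\qquad U^i_{l,k}=\langle u_i,\Lambda_{l,k}\rangle,\qquad\Delta^i_{l,k}=\bar p^{\,i}_{l,k+1}-\bar p^{\,i}_{l,k}.$$

**Lemma 5.** Let $k_1<\dots<k_r$ and $k'_1<\dots<k'_r$ be integers with consecutive gaps at least $4$. Suppose that

(a) $(k'_{s+1}-k'_s-2)/(k_{s+1}-k_s-2)\in[1/\rho,\rho]$ for all $s<r$;

(b) $k_1,k'_1\in[A-1,(1+\delta/4)A+1]$ for some $A\ge12/\delta$.

Then $\sum_s|U^i_{l,k_s}\Delta^j_{l,k'_s}|\le12E/\delta$ for all $l\geq 0$ and $i\ne j$.

**Proof.** Let $\ell=2^l$. Let $\phi$ map each $[(k_s-1)\ell,(k_s+1)\ell]$ onto $[k'_s\ell,(k'_s+2)\ell]$ with slope one. Interpolate linearly between these intervals, and use slope one outside them. By (a), $\phi$ is a $\rho$-warp. For signs $\sigma_s$, put

$$g(t,\theta)=\frac{\delta\ell}3\sum_s\sigma_s\Lambda_{l,k_s}(t)\Lambda_{l,k'_s+1}(\theta).$$

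The summands have disjoint supports in $t$. So Lemma 1 applies to $\pm g$ and gives warps $\psi_z^\pm$, which we consider for $|z|\le2\ell$.

At $t_0=(k_1-1)\ell$, both warps equal $k_1'\ell+z$. Replace both on $(-\infty,t_0]$ by the line through this point and the origin. Its slope $(k_1'+z/\ell)/(k_1-1)$ is a ratio of two numbers in $[A-3,(1+\delta/4)A+3]$. Since $A\ge12/\delta$, it lies in $[1/(1+\delta),1+\delta]$. We thus obtain anchored $\rho$-warps.

The two warps agree at every $t$ with $g(t,\cdot)\equiv0$. At any other $t$, the support of $g(t,\cdot)$ lies in $[\phi(t)-2\ell,\phi(t)+2\ell]$. Hence (5) gives, for all $t\ge0$,

$$\int_{-2\ell}^{2\ell}\big[p_j(\lfloor\psi_z^+(t)\rfloor)-p_j(\lfloor\psi_z^-(t)\rfloor)\big]dz=-\frac{2\delta\ell}3\sum_s\sigma_s\Lambda_{l,k_s}(t)\Delta^j_{l,k'_s}.$$

Multiply by $u_i(t)$ and sum over $t$. The left-hand side is then at most $8\ell E$ in absolute value. Choosing the signs so that all terms on the right agree in sign proves the claim. ∎

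**Proof of Lemma 4.** Suppose that $E<1/T$.

*Expansion.* Let $f_l=\sum_{k\ge0}\bar p^{\,j}_{l,k}\Lambda_{l,k}$, so that $f_0=p_j$ on $\mathbb N$. Evaluating at the nodes gives $f_l-f_{l+1}=\sum_kc^j_{l,k}\Lambda_{l,k}$ on $[0,\infty)$, where

$$c^j_{l,k}=\begin{cases}-\tfrac12\Delta^j_{l,k},&k\text{ even},\\[2pt] \tfrac14\big(\Delta^j_{l,k-1}-2\Delta^j_{l,k}-\Delta^j_{l,k+1}\big),&k\text{ odd}.\end{cases}$$

Put $k_0=\lceil12/\delta\rceil$ and $p_j^\circ=f_H+\sum_{l<H}\sum_{k<k_0}c^j_{l,k}\Lambda_{l,k}$. For all $i$ and $j$,

$$|\langle u_i,p_j-p_j^\circ\rangle|\le\sum_{l<H}\ \sum_{e=-1}^1\ \sum_{k=k_0}^W|U^i_{l,k}\Delta^j_{l,k+e}|.\tag{10}$$

*Removal of the coarse part.* For $i\ne j$, split the inner sum in (10) into residue classes modulo $4$, and apply Lemma 5 with $k'_s=k_s+e$. The identity warp gives $|\langle u_i,p_j\rangle|\le E$. Therefore $|\langle u_i,p_j^\circ\rangle|\le145HE/\delta$.

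On $[0,W]$, all the functions $p_j^\circ$ lie in one space of dimension at most $d:=2+k_0H$. Suppose that $d+1$ agents had $\langle u_i,p_i^\circ\rangle\ge1/2$. For large $C_\rho$, their matrix $(\langle u_i,p_j^\circ\rangle)$ would be strictly diagonally dominant and yet have rank at most $d$, which is impossible. After discarding at most $d$ agents, we may thus assume that the right-hand side of (10) is at least $1/2$ for $j=i$.

*Localization.* Cover $[k_0,W]$ by $O_\rho(H)$ bins $[A,(1+\delta/4)A)$ with $A\ge k_0$. For each remaining agent, select the values of $l$ and $e$, the bin and the residue class modulo $4$ that contribute most to (10). Give the selected indices the weights

$$w_i(k)=|U^i_{l,k}\Delta^i_{l,k+e}|.$$

There are at most $2^{H+1}$ indices. Those lighter than $2^{-H-2}$ times the total weight carry at most half of it, and we discard them. We split the others into $H+2$ dyadic weight classes and keep the heaviest class.

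The result is a set $Z_i$ with gaps at least $4$. Its weights agree within a factor $2$ and sum to at least $\omega:=c_\rho H^{-3}$. Call $(l,e,\text{bin})$ the *label* of the agent. There are $O_\rho(H^2)$ labels.

Suppose that $i\ne j$ have the same label, and that indices $k_s\in Z_i$ and $k'_s\in Z_j$ satisfy (a). Because the bin is common, (b) holds even after shifting either sequence by $e$. The inequality of arithmetic and geometric means and Lemma 5 give

$$2\sum_s\sqrt{w_i(k_s)w_j(k'_s)}\le\sum_s\Big(|U^i_{l,k_s}\Delta^j_{l,k'_s+e}|+|U^j_{l,k'_s}\Delta^i_{l,k_s+e}|\Big)\le\frac{24E}\delta.\tag{11}$$

*The case $e_-(\rho)=2$.* Two agents share a label. The differences of their indices take at most $2W+1$ values, so some translation matches at least

$$\max\Big\{1,\frac{|Z_i||Z_j|}{2W+1}\Big\}\ge\frac{\sqrt{|Z_i||Z_j|}}{2\sqrt W}$$

pairs. A translation satisfies (a). Since $w_i\ge\omega/(2|Z_i|)$ on $Z_i$, and likewise for $j$, the left-hand side of (11) is at least $\omega/(2\sqrt W)$.

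*The case $e_-(\rho)>2$.* Let $q=q_\rho$, $b=2^q\le\rho/2$ and $K=\lfloor H/q\rfloor+1$. Write the elements of $Z_i$ with $K$ digits in base $b$, and view them as the leaves of a tree. Prune it level by level, starting from the parents of the leaves:

1. At each node, keep the children whose digits have the heavier parity.
2. Among these, keep the $2^\alpha$ heaviest, where $2^\alpha$ is the largest power of two not exceeding their number. Here $0\le\alpha<q$.
3. Keep only those nodes of the level whose value of $\alpha$ carries the largest total weight.

Each level retains at least a fraction $1/(4q)$ of the weight, and later stages remove only whole subtrees. The final tree therefore has constant branching on each level. Its weight is at least $\omega/Y$, where

$$Y:=(4q)^K\le4qW^{1/e_-(\rho)}.$$

There are at most $q^K\le Y$ branching vectors. For large $C_\rho$, two agents share both the label and the branching vector.

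List their leaves in increasing order as $k_1,\dots,k_r$ and $k'_1,\dots,k'_r$. The $s$-th and $(s+1)$-th leaves separate at the same digit position $h$ in both trees. The digits there differ by at least two, so both gaps lie in $(b^h,b^{h+1})$. Since the gaps are also at least $4$, the ratio in (a) lies in $[1/(2b),2b]\subseteq[1/\rho,\rho]$. Each leaf weighs at least $\omega/(2Yr)$, so the left-hand side of (11) is at least $\omega/Y$.

In both cases, $E\ge c_\rho H^{-3}W^{-1/e_-(\rho)}$, with $c_\rho$ independent of the constant in $T$. For a large enough constant, this contradicts $E<1/T$. ∎

## D Proof of Theorem 4

Let $\boldsymbol x(t)$ collect the current states $x_i^r$, taken right-continuous, with $\boldsymbol x(t)=\boldsymbol x^0$ for $t\le0$. Put $\Omega=\prod_i\Omega_i$ and

$$G(\boldsymbol x)=\boldsymbol x-\operatorname{proj}_\Omega(\boldsymbol x-\tau F(\boldsymbol x)).$$

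The mapping $\operatorname{Id}-G$ has Lipschitz constant at most $\sqrt{1-\mu^2/L^2}\le1-\kappa$ and fixes $\boldsymbol x^*$. Hence $G$ is $2$-Lipschitz, $G(\boldsymbol x^*)=\boldsymbol 0$, and

$$\|\boldsymbol z-sG(\boldsymbol x^*+\boldsymbol z)\|\le(1-\kappa s)\|\boldsymbol z\|,\qquad s\in[0,1].\tag{12}$$

*The estimate.* Call a quotient *clean* if no other coordinate is pulsing at either of its two readings and $\boldsymbol x(t)$ does not change between them.

By Theorem 2(i), other pulses affect at most $mM/n\le M/8$ quotients of a given coordinate in a round. For coordinates of the same agent, the warp is the identity. Each other agent updates at most $\rho+1$ times during the round, which affects at most $m(\rho+1)\le M/4$ further quotients. The agent's own updates affect none, since pulses are odd and $P$ is even.

A strict majority of the quotients is thus clean, so the median lies between two clean values. A clean quotient differs from $F_c(\boldsymbol x(t))$, for some $t$ in the round, by at most $L\gamma_r/2$.

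Write (4) as $x_i^{r+1}=x_i^r-\gamma_r\tilde G_i^r$. Since $\tau L\le1$ and projections are nonexpansive, for every $\boldsymbol v\in\mathbb R^m$,

$$\|\tilde G_i^r-G_i(\boldsymbol v)\|\le3\sqrt{m_i}\Big(\gamma_r+\sup_{t\text{ in the round}}\|\boldsymbol x(t)-\boldsymbol v\|\Big).\tag{13}$$

*A common time grid.* Put $t_k=k\rho P$, $\boldsymbol x_k=\boldsymbol x(t_k)$, $b=\rho\gamma\le1/1400$ and $\eta_k=4\rho\gamma_k$. Then $m\eta_k\le b$.

By time $t_k$, each agent has completed between $k-1$ and $\rho k$ rounds. It completes at most $2\rho$ rounds in $(t_k,t_{k+1}]$, and these rounds lie in $[t_{k-1},t_{k+1}]$. Let $D_k$ be the diagonal matrix of the step sizes accumulated by each agent in $(t_k,t_{k+1}]$, and let $B_k=\sum_{l=0}^{k-1}(D_l-\gamma_lI)$. The counts above give

$$\|D_{k-1}\|,\ \|D_k\|\le\eta_k,\qquad\|B_k\|\le b.$$

Define

$$R_k=2\gamma_k+\sup_{t\in[t_{k-2},t_{k+1}]}\|\boldsymbol x(t)-\boldsymbol x^*\|.$$

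Every round that ends after $t_{k-1}$ has index at least $k-2$, hence amplitude at most $2\gamma_k$. Applying (13) first with $\boldsymbol v=\boldsymbol x^*$ and then with $\boldsymbol v=\boldsymbol x_k$ yields

$$\|\boldsymbol x(t)-\boldsymbol x_k\|\le3\sqrt m\,\eta_kR_k\le3bR_k,\qquad t\in[t_{k-1},t_{k+1}],\tag{14}$$

$$\boldsymbol x_{k+1}=\boldsymbol x_k-D_kG(\boldsymbol x_k)+\boldsymbol w_k,\qquad\|\boldsymbol w_k\|\le\eta_k\big(9bR_k+6\sqrt m\,\gamma_k\big).\tag{15}$$

*Averaging of the clock rates.* With the near-identity change of variables $\boldsymbol z_k=\boldsymbol x_k-\boldsymbol x^*+B_kG(\boldsymbol x_k)$,

$$\boldsymbol z_{k+1}=\boldsymbol z_k-\gamma_kG(\boldsymbol x_k)+\boldsymbol w_k+B_{k+1}\big(G(\boldsymbol x_{k+1})-G(\boldsymbol x_k)\big).\tag{16}$$

Let $V_0=\max\{1,\|\boldsymbol x^0-\boldsymbol x^*\|\}$ and $V_{k+1}=(1-\kappa\gamma_k/2)V_k$. Then $V_{k+1}\ge\frac78V_k$ and $V_k\ge4m/(k+4m)$. In particular, $2\sqrt m\,\gamma_k\le bV_k$.

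We prove by induction that $\|\boldsymbol z_k\|\le V_k$ and $R_k\le8V_k$. The first bound holds at $k=0$. Suppose that it holds up to $k$, and that the second holds up to $k-1$. The definition of $\boldsymbol z_l$ gives $\|\boldsymbol x_l-\boldsymbol x^*\|\le2V_l$ for $l\le k$.

On $[t_{k-2},t_{k-1}]$, inequality (14) at index $k-1$ bounds the distance to $\boldsymbol x^*$ by $(2+24b)V_{k-1}\le4V_k$. For $k=0$, the bound $4V_0$ is immediate. On $[t_{k-1},t_{k+1}]$, the distance is at most $2V_k+3bR_k$. Thus $R_k\le(4+b)V_k+3bR_k$, which gives $R_k\le8V_k$.

Now (15) gives $\|\boldsymbol w_k\|\le75b\eta_kV_k$ and $\|\boldsymbol x_{k+1}-\boldsymbol x_k\|\le5\eta_kV_k$. Also,

$$\gamma_k\|G(\boldsymbol x_k)-G(\boldsymbol x^*+\boldsymbol z_k)\|\le8b\gamma_kV_k\le2b\eta_kV_k.$$

By (12) and (16),

$$\|\boldsymbol z_{k+1}\|\le(1-\kappa\gamma_k+87b\eta_k)V_k\le V_{k+1},$$

because $87b\eta_k=348\rho^2\gamma\gamma_k\le\kappa\gamma_k/2$. This completes the induction.

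Finally, for $t\ge0$ take $k=\lceil t/(\rho P)\rceil$. The probes at time $t$ have norm at most $2\sqrt m\,\gamma_k\le V_k$. Hence

$$\|\boldsymbol y(t)-\boldsymbol x^*\|\le9V_k\le9V_0\big(1+k/(4m)\big)^{-\kappa\gamma/2}.\qquad∎$$

## E Proof of Theorem 5

*Sketch of the proof:* In a decoupled game, any deterministic algorithm produces fixed action sequences in local time. By duality, Lemma 4 implies that one of these sequences can be reproduced from warped copies of the others. A cost term that depends only on the other agents can then hide a change in that agent's equilibrium.

**Lemma 6.** Let $W=2^H$ and $T$ be as in Lemma 4, with $\sqrt\rho$ in place of $\rho$. Let $p_j^\beta:\mathbb N\to[-1,1]$ for $j\in\mathcal I$ and $\beta\in\{1,\dots,B\}$. Suppose that $N\ge2BT$, and put $\zeta=4B^2T^2/N$. Then there are an agent $i$ and, for each $j\ne i$, a sign $\sigma_j$, an index $\beta_j$ and an anchored $\sqrt\rho$-warp $\psi_j$ such that, for all $\beta$ and all $0\le k<W$,

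$$\Big|p_i^\beta(k)-\zeta\sum_{j\ne i:\ \beta_j=\beta}\sigma_jp_j^\beta(\lfloor\psi_j(k)\rfloor)\Big|\le\zeta\sqrt{2N\ln(4BW)}.\tag{17}$$

**Proof.** Regard $p_i$ as an array in $\mathbb R^{B\times W}$. Let $\mathcal A_j$ be the finite symmetric set of arrays that have one row $\beta$ equal to $\pm\big(p_j^\beta(\lfloor\psi(k)\rfloor)\big)_{k<W}$, for an anchored $\sqrt\rho$-warp $\psi$, and all other rows zero. Let $E_j(u)=\max_{v\in\mathcal A_j}\langle u,v\rangle\ge0$. We claim that, for some $i$,

$$p_i\in\zeta\sum_{j\ne i}\operatorname{co}\mathcal A_j.\tag{18}$$

Otherwise, separation gives for each $i$ an array $u_i$ with $\langle u_i,p_i\rangle=1$ and $\sum_{j\ne i}E_j(u_i)<1/\zeta$. For each $i$, fewer than $N/(4BT)$ indices $j\neq i$ then have $E_j(u_i)\ge1/(BT)$. Join each such pair by an edge.

The resulting graph has average degree $\bar d<N/(2BT)$. By Turán's theorem, it has an independent set of size at least $N/(1+\bar d)\ge BT$. Each agent has a row $\beta$ with $\langle u_i^\beta,p_i^\beta\rangle\ge1/B$, so at least $T$ agents of the independent set share such a row. Lemma 4, applied to their vectors $Bu_i^\beta$, produces an edge between two of them. This contradiction proves (18).

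By (18), there are independent random arrays $v_j\in\mathcal A_j$ with $p_i=\zeta\sum_{j\neq i}\mathbb Ev_j$. By Hoeffding's inequality, each entry of $\sum_j(v_j-\mathbb Ev_j)$ exceeds $\sqrt{2N\ln(4BW)}$ in absolute value with probability at most $1/(2BW)$. Hence some realization satisfies all $BW$ inequalities (17). ∎

Let $W$ be the least power of two exceeding $N^{e_-(\sqrt\rho)/9}$, so that $T=O_\rho(N^{1/9}\ln^3N)$. We use Lemma 6 with $B=O_\rho(\ln N)$. For $N\ge N_0(\rho)$, we then have $N\ge2BT$ and $\zeta\le1$, and the right-hand side of (17) is at most $N^{-1/4}<1/2$.

Run the algorithm in the reference game $J_j=\frac12x_j^2$, $j\in\mathcal I$, with exact readings. Since the game is decoupled, the action sequences $y_j(k)$ do not depend on the clocks.

*Exact readings.* For each $j$, label the distinct values among $y_j(k)$, $0\le k\le\sqrt\rho\,W$, by distinct binary strings of length $B=\lceil\log_2(\sqrt\rho\,W+1)\rceil$. Let $p_j^\beta(k)$ be bit $\beta$ of the label of $y_j(k)$, and set it to zero for larger $k$. Apply Lemma 6, and choose the clocks

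$$\theta_i(t)=t/\sqrt\rho,\qquad\theta_j=\psi_j\circ\theta_i\quad(j\ne i).$$

They start at zero and satisfy Assumption 1. At the $k$-th reading of agent $i$, the other agents play $\boldsymbol v(k)=\big(y_j(\lfloor\psi_j(k)\rfloor)\big)_{j\ne i}$.

Suppose that $\boldsymbol v(k)=\boldsymbol v(k')$ with $k,k'<W$. The sums in (17) then agree at $k$ and $k'$. The bits $p_i^\beta(k)$ and $p_i^\beta(k')$ differ by less than one, so they are equal for every $\beta$. Therefore $y_i(k)=y_i(k')$.

By interpolation, there is a polynomial $\varphi$ with $\varphi(\boldsymbol v(k))=y_i(k)$ for all $k<W$. Consider the two games

$$J_i^\pm(\boldsymbol x)=\tfrac12x_i^2\pm\big(x_i-\varphi(\boldsymbol x_{-i})\big),\qquad J_j(\boldsymbol x)=\tfrac12x_j^2\quad(j\ne i).\tag{19}$$

Their pseudogradients are $\boldsymbol x\pm\boldsymbol e_i$. Every agent $j\ne i$ behaves as in the reference game. By induction on $k<W$, agent $i$ also has its reference readings and plays its reference actions. Since $\theta_i(t)\le t$, the played profiles in the two games coincide for $0\le t<W$.

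*Readings with errors.* If the actions lie in $[-1,1]$, apply Lemma 6 with $B=1$ and $p_j=y_j$, and choose the clocks in the same way. Use (19) with the linear function $\varphi(\boldsymbol x_{-i})=\zeta\sum_{j\ne i}\sigma_jx_j$. By (17), the term added to the cost of agent $i$ has absolute value at most $N^{-1/4}$ at each of its first $W$ reference readings. Choose the reading errors to cancel this term. The same induction completes the proof. ∎
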